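# The Minimax Regret of Multi-Agent Games with Transfers on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the game of Scheid, Boursier, Durmus, Moulines and Jordan (2025), bandit learners occupy the nodes of a tree and pay their children to take recommended actions. The main theorem of that work bounds the regret of a player at depth $d$ by $\tilde O(T^{1-1/(2d^2)})$ when the horizon $T$ is very long. We determine the minimax regret of the worst-off player, up to logarithmic factors, for every tree, every horizon and every number of actions $K\ge3$. Whenever it is below $T$, the rate is $(n^2K^{B+1}T^2)^{1/3}$ on a complete $B$-ary tree with $n$ players and at least three levels, and $(nK^2T^2)^{1/3}+nK\sqrt T$ on a chain of $n\ge3$ players. Our algorithm protects a player as soon as her own subtree follows it, whatever the other players do. The lower bound holds even against a central planner. It shows that regret must grow exponentially with the depth of a branching hierarchy. This growth is caused by the sign constraint on transfers: if payments may also travel upward, the dependence on depth is polynomial.

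## 1 Introduction

A contractor who delegates work cannot quote a price before knowing what her subcontractors will charge, and they face the same problem one level down. When every party learns from noisy rewards, a price near the top of a hierarchy therefore inherits errors from all the parties below. Reducing these errors takes exploration, and someone has to pay for it.

Scheid et al. (2025) model this situation as a bandit game on a tree with $D$ levels, $B$ children per node and $K$ actions per player. Their Theorem 4.7 assumes that $\log T\ge D^2\log(4BK\log T)$ and that all players run their algorithm MAIL. It gives regret $\tilde O(T^{1-1/(2d^2)})$, with high probability, to a player at depth $d$, where leaves have $d=1$. No matching lower bound is given. An exponent of $T$ alone would also not tell us whether large hierarchies can learn in reasonable time. This leads to the question:

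*How small can the regret of all the players be, as a function of the horizon, the number of actions and the shape of the tree?*

**Contributions and Techniques.** Let $C(u)$ be the set of children of $u$, let $M_u=K^{1+|C(u)|}$, and let $V_v$ be the subtree rooted at $v$. Define

$$
S=\sum_{u}\sqrt{M_u},\qquad 
\Gamma=\max_{v\ne\text{root}}\ \sum_{u\in V_v}\sqrt{\frac{M_u}{1+\operatorname{dist}(v,u)}},\qquad
\Phi(T)=\min\Big\{T,\ (\Gamma T)^{2/3}+S\sqrt T\Big\}. \tag{1}
$$

We prove that the answer is $\Phi(T)$, up to powers of $\log(ST)$.

For the upper bound (Theorem 4.3), we observe that a player who pays for an unprofitable recommendation lets all her descendants explore at almost no cost to them. Rotating this role among $\ell$ levels multiplies the available samples by $\ell$. This explains the distance discount in $\Gamma$.

For the lower bound (Theorem 4.4), we build parity checks into the rewards. The prices on different branches then shift in the same direction, while the direction stays hidden unless many players explore heavily. Nonnegativity of transfers forces the cost of each player's exploration onto a single path of ancestors. Proposition 5.1 shows that the rate changes without this constraint.

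## 2 Related Works

The model, the benchmark and the idea of decomposing the regret come from Scheid et al. (2025), the closest work to ours. Bandit games with one principal and one agent were studied by Dogan et al. (2023) and Scheid et al. (2024a). Scheid et al. (2024b) obtain regret $\tilde O(T^{3/4})$ against an agent running UCB. Liu and Ratliff (2025) obtain $\tilde O(\sqrt T)$ against a greedy learner and $\tilde O(T^{2/3})$ against an exploring one, with a benchmark based on the agent's current estimates. Without transfers, Donahue et al. (2024) study the larger of two players' regrets and prove a $T^{2/3}$ rate for relaxed Stackelberg benchmarks. Kao et al. (2022) treat deep hierarchies whose players share one reward.

We borrow several tools. The algorithm uses optimism (Auer et al., 2002), elimination of poor actions (Even-Dar et al., 2006), greedy experimental design in the spirit of Wynn (1970), and signalling through actions, as in multi-player bandits (Boursier and Perchet, 2019). Lemma B.2 adapts the XOR lemma for fair decision trees (Shaltiel, 2003; see also Nisan et al., 1999), using the supermartingale argument described by Drucker (2012). The fact that errors need not average out in a sum of nonsmooth terms is known from functional estimation (Lepski et al., 1999; Cai and Low, 2011).

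## 3 Setting

**Model.** The players form a known tree $V$ with root $o$, $n\ge2$ nodes, $D$ levels and maximum number of children $B$. The *level* of $v$ is $\operatorname{dist}(o,v)$. An *intermediary* is a player who is neither the root nor a leaf. All players have the action set $\mathcal A=\{1,\dots,K\}$, with $K\ge2$.

A *configuration* of $v$ is a pair $e=(a,b)\in\mathcal A\times\mathcal A^{C(v)}$, so $v$ has $M_v$ configurations. For an action profile $x$, we write $x[v]$ for the configuration of $v$ under $x$.

**Rewards and Transfers.** Each round proceeds from the root to the leaves. Player $v$ receives a recommendation $\tilde A_t^v$ and an offer $\tau_t^v\ge0$, with $\tau^o_t=0$. She chooses an action $A_t^v$, makes an offer to each child, and collects $y_t^v=\tau_t^v\,\mathbf 1\{A_t^v=\tilde A_t^v\}$ from her parent.

She then observes her realized configuration $e_t^v$ and the reward $\theta^v(e^v_t)+z_t^v$. The means $\theta^v(e)\in[0,1]$ are unknown. The noises are independent, centered and $1$-sub-Gaussian.

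**Optimal Incentives.** Starting from the leaves, define

$$
\begin{aligned}
\mu^v(a,b)&=\theta^v(a,b)-\sum_{w\in C(v)}\pi^w(b^w), &\mu_\star^v&=\max_{a,b}\mu^v(a,b),\\
\pi^v(a)&=\mu_\star^v-\max_b\mu^v(a,b), &\Delta^v(a,b)&=\max_{b'}\mu^v(a,b')-\mu^v(a,b).
\end{aligned}\tag{2}
$$

The *price* $\pi^v(a)$ is the smallest offer that makes $a$ optimal for $v$.

**Regret Definition.** The regret of $v$ is $\mathfrak R^v(T)=\sum_{t\le T}r_t^v$, where

$$
r_t^v=\mu_\star^v+\big(\tau_t^v-\pi^v(\tilde A_t^v)\big)_+-\theta^v(e_t^v)-y_t^v+\sum_{w\in C(v)}y_t^w. \tag{3}
$$

The first two terms add up to $\max_{a,b}\{\mu^v(a,b)+\tau^v_t\mathbf 1\{a=\tilde A^v_t\}\}$. Hence this is exactly the regret in equation (9) of Scheid et al. (2025).

## 4 Algorithm and Results

**Prices and Welfare.** Let $Q^v(e)$ be the maximum of $\sum_{u\in V_v}\theta^u(x[u])$ over profiles with $x[v]=e$. Set $W^v(a)=\max_bQ^v(a,b)$ and $W^v_\star=\max_aW^v(a)$. The next lemma is a variant of Lemmas 4.1 and 4.2 of Scheid et al. (2025).

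**Lemma 4.1.** *We have $\pi^v(a)=W_\star^v-W^v(a)\in[0,1]$, $\ \Delta^v(a,b)=W^v(a)-Q^v(a,b)$, and $\mu_\star^v=W^v_\star-\sum_{w\in C(v)}W_\star^w$. Moreover,*

$$
r_t^v=\Delta^v(e_t^v)+\Big[\pi^v(A_t^v)+\big(\tau_t^v-\pi^v(\tilde A_t^v)\big)_+-y_t^v\Big]+\sum_{w\in C(v)}\big(y_t^w-\pi^w(A_t^w)\big), \tag{4}
$$

*and $\sum_vr_t^v\ge W_\star^o-\sum_v\theta^v(e_t^v)\ge0$.*

**Our Algorithm.** The algorithm, called ROTA, takes a confidence level $\delta\in(0,1]$ and runs in phases $k=0,1,\dots$ Each non-root player keeps posted prices $\hat\pi^v$ and a *shortlist* $\mathcal L^v$ of configurations. A phase has three steps, which Appendix A specifies in full.

1. *Sweeps.* Every player samples her configurations uniformly for $R_k$ rounds.
2. *Trading.* Parents buy actions at slightly more than the posted prices. Intermediaries use shortlisted configurations, except when it is their turn to sponsor the exploration of their descendants.
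3. *Reports.* Players recompute prices and shortlists from lower confidence bounds and signal them upward through their actions.

Let $P=\sum_uM_u$, and let $t_k$ be the last round of the trading step of phase $k$, which is deterministic. The parameters are

$$
R_k=\big\lceil(\Gamma2^k)^{2/3}\big\rceil,\qquad \beta(t)=4\sqrt{\log(4Pt^2/\delta)},\qquad \varepsilon_k=15\,\beta(t_k)\Big(\frac{\Gamma}{\sqrt{R_k}}+\frac S{\sqrt{2^k}}\Big),\qquad\varepsilon_{-1}=1. \tag{5}
$$

The main step of the analysis shows that all prices in a subtree reach precision $\varepsilon_k$.

**Lemma 4.2.** *Let $v$ be a non-leaf player, and suppose that all players of $V_v$ run ROTA. With probability at least $1-\delta$, the following hold in every phase $k$.*

*(a) Every offer made by a player of $V_v$ in a trading round is accepted.*

*(b) Every $c\in V_v\setminus\{o\}$ ends the phase with $\|\hat\pi^c-\pi^c\|_\infty\le\varepsilon_k$ and*
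$$\{\Delta^c=0\}\subseteq\mathcal L^c\subseteq\{\Delta^c\le2\varepsilon_k\}.$$

**Main Results.** Below, $C_0$ and $c_0$ are positive universal constants.

**Theorem 4.3.** *Consider any tree, any $K\ge2$ and any player $v$. Suppose that all players of $V_v$ run ROTA. The other players may behave arbitrarily, provided that the offers made to $v$ are at most $1$. With probability at least $1-\delta$, for all $u\in V_v$ and all $T\ge1$,*

$$\mathfrak R^u(T)\le C_0\,\Phi(T)\log^3(ST/\delta).$$

*On the same event, every leaf $u\in V_v$ satisfies $\mathfrak R^u(T)\le C_0\sqrt{KT}\log(ST/\delta)$.*

Taking $v=o$ gives the situation of Theorem 4.7 of Scheid et al. (2025). Leaves keep their $\sqrt T$ rate, the rate improves at every other depth, and the horizon need be neither large nor known. The next theorem shows that the dependence on all the parameters is optimal.

**Theorem 4.4.** *Consider any tree, any $K\ge3$, any $T\ge1$ and any policies, even ones that share all observations. There is an instance with standard Gaussian noise on which, with probability at least $1/3$,*

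$$\max_{v\in V}\mathfrak R^v(T)\ge c_0\,\frac{\Phi(T)}{\log^5S}.$$

**Corollary 4.5.** *For $K\ge3$, the minimax regret $\inf_{\text{policies}}\sup_{\text{instances}}\mathbb E[\max_v\mathfrak R^v(T)]$ equals $\Phi(T)$ up to constant powers of $\log(ST)$. Up to such factors, it is the minimum of $T$ and the following quantity.*

| Tree | Rate |
|---|---|
| Star ($D=2$) | $K^{1/3}T^{2/3}+\sqrt{K^{B+1}T}$ |
| Chain ($B=1$, $D\ge3$) | $(DK^2T^2)^{1/3}+DK\sqrt T$ |
| Complete $B$-ary tree ($B\ge2$, $D\ge3$) | $(B^{2D}K^{B+1}T^2)^{1/3}$ |

When all players run ROTA, Lemma 4.1 also bounds the social welfare regret by $n$ times the bound of Theorem 4.3.

## 5 Final Remarks and Conclusion

**Time Needed to Learn.** We have $\Phi(T)=T$ for $T\le S^2$. Since $\Gamma\le S$, we have $\Phi(T)/T\le2(S^2/T)^{1/3}$ for $T\ge S^2$. Learning therefore starts at $T\approx S^2$, up to logarithmic factors. On a complete $B$-ary tree, this means $\log T\approx2D\log B+(B+1)\log K$. The threshold is linear in $D$, whereas the condition required by MAIL is quadratic.

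**Why Sponsors?** Sweeps of length $R$ alone give a price error bound of order $S/\sqrt R$, and thus a regret bound of order $(ST)^{2/3}$. On a chain with a long horizon, this exceeds the optimal rate by a factor $D^{1/3}$.

**Why Depth Is Expensive.** Suppose that offers may be negative, and keep definition (3). Each player is then still compared with at least the utility $\mu_\star^v$ that she would have without any offer.

**Proposition 5.1.** *With transfers in $\mathbb R$, for every tree, $T$ and $\delta$, there are policies such that, with probability at least $1-\delta$,*

$$\max_v\mathfrak R^v(T)\le C_0\Big((D^2K^{B+1}T^2)^{1/3}+DK\Big)\log(ST/\delta).$$

On a complete $B$-ary tree, the factor $B^{2D/3}$ is thus replaced by a polynomial in $D$. The many players near the leaves each pay a small fee, and these fees cover the large pricing errors of the few players near the root.

**Conclusion.** The two quantities $S$ and $\Gamma$ determine how fast a hierarchy can learn. Some questions remain open. We have not optimized the logarithmic factors. The lower bound does not cover $K=2$ or the weaker criterion $\max_v\mathbb E[\mathfrak R^v(T)]$. Finally, as with MAIL, a player's guarantee assumes that her descendants run the algorithm, and we make no claim about strategic misreporting of prices. Lemma 5.1 of Scheid et al. (2025) shows that assuming only $O(\sqrt T)$ regret for the children would not suffice for our rate.

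## A Detailed Explanations on the Algorithm

**Confidence Bounds.** Suppose that $u$ has observed configuration $e$ exactly $N$ times. Let $\overline\theta{}^u(e)$ and $\underline\theta^u(e)$ be its empirical mean plus and minus
$$\operatorname{rad}(N)=\sqrt{2\log(4PN^2/\delta)/N},$$
clipped to $[0,1]$. We set $\operatorname{rad}(0)=\infty$, so the two bounds start at $1$ and $0$. The function $\operatorname{rad}$ is decreasing, and for $N\le t$,

$$
\overline\theta{}^u(e)-\underline\theta^u(e)\le\min\{1,2\operatorname{rad}(N)\}\le\frac{\beta(t)}{\sqrt{1+N}}. \tag{6}
$$

Initially, all posted prices are zero and all configurations are shortlisted. Below, unspecified offers are zero, and other unspecified choices follow a fixed public rule.

**Leaves.** Except while reporting her prices, a leaf $u$ always plays an action maximizing $\overline\theta{}^u(a)+\tau_t^u\mathbf 1\{a=\tilde A_t^u\}$. She breaks ties in favor of the recommendation. In particular, she accepts any offer equal to $1$.

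**Step 1: Sweeps.** There are three sweeps of $R_k$ rounds each.

In the first, each non-leaf player of even level cycles through her configurations. She plays her own coordinate and offers $1$ to each child for the child's coordinate. Intermediaries of odd level follow their recommendations. The second sweep exchanges the parities. In the third, every parent offers $1$ to all her children for an action that cycles through $\mathcal A$.

In a subtree that runs ROTA and is not a single leaf, every configuration of every player $u$ then has a count $N\ge\lfloor R_k/M_u\rfloor$. Hence

$$1+N\ge R_k/M_u. \tag{7}$$

**Step 2: Trading.** Let $J=\lceil\log_2D\rceil$. There is one stage for each scale $\ell\in\{1,2,4,\dots,2^{J-1}\}$ and each $j\in\{0,1,2,3\}$. The *heads* of the stage are the players whose level is $i\ell$ for some $i\ge1$ with $i\equiv j\pmod4$. The *block* of a head $p$ and its lower part are

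$$Z_p=\{u\in V_p:\operatorname{dist}(p,u)<4\ell\},\qquad O_p=\{u\in Z_p:\operatorname{dist}(p,u)\ge\ell\}.$$

The blocks of a stage are disjoint.

The stage starts with $P$ broadcast rounds. Each head knows the shortlists of her block from the previous reports. She sends them downward by recommending action $1$ or $2$, one bit per round. Members of the block pass each recommendation on within the same round.

Call a profile $x$ on $Z_p$ and the children of its members *admissible* if $x[u]\in\mathcal L^u$ for all $u\in Z_p$. Set $m=\min\{\ell R_k,2^k\}$. All intermediaries of the block compute the same *plan* $x^1,\dots,x^m$, in which $x^s$ is an admissible maximizer of

$$F_s(x)=\sum_{u\in O_p}\Big(1+\#\{s'<s:x^{s'}[u]=x[u]\}\Big)^{-1/2}.$$

If a corrupted broadcast leaves no admissible profile, a default plan is used.

The stage continues with $2^k$ *trading rounds*, indexed by $s$. For $s\le m$, the *sponsors* are the intermediaries of $Z_p$ at distance $s\bmod\ell$ from $p$. In trading round $s$, an intermediary $u$ acts as follows.

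- She plays the recommended action if the offer is at least its posted price. Otherwise she plays an action of posted price zero. Call her action $a$.
- Suppose that she belongs to a block and $s\le m$, and let $b$ be the actions that $x^s$ assigns to her children. She recommends $b$ if she is a sponsor or if $(a,b)\in\mathcal L^u$.
- In all other cases, she recommends some $b$ with $(a,b)\in\mathcal L^u$.

The root picks $(a,b)$ maximizing $\overline\theta{}^o(a,b)-\sum_w\hat\pi^w(b^w)$, plays $a$ and recommends $b$. In trading rounds, every recommendation $b^w$ comes with the offer

$$\min\{1,\ \hat\pi^w(b^w)+2\varepsilon_{k-1}\}. \tag{8}$$

A player is a sponsor at most $\lceil m/\ell\rceil\le R_k$ times per stage, whatever was broadcast.

**Step 3: Reports.** Let $\hat\theta^u$ be the value of $\underline\theta^u$ after round $t_k$, rounded down to a multiple of $2^{-k}$. The levels report in turn, from the deepest up to level $1$.

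Player $u$ applies (2) to $\hat\theta^u$ and her children's new prices. She obtains $\hat\pi^u$ and $\hat\Delta^u$, and sets $\mathcal L^u=\{\hat\Delta^u\le\varepsilon_k\}$. This shortlist contains a pair $(a,b)$ for every $a$. The $\hat\pi^u$ are the exact prices of the game $\hat\theta$, so by Lemma 4.1 they are multiples of $2^{-k}$ in $[0,1]$. She transmits them in $K(k+1)$ rounds, using actions $1$ and $2$ as bits.

Then $P$ further rounds carry the shortlists upward. Each intermediary $u$ transmits a string made of her own shortlist ($M_u$ bits), followed by the strings of her non-leaf children. All intermediaries start together. Each relayed bit has a later position in her string than in her child's, so she receives it in time. Leaves send nothing, because their shortlists are always full.

## B Proofs

### B.1 Upper Bound

**Proof of Lemma 4.1.** We have $Q^v(a,b)=\theta^v(a,b)+\sum_wW^w(b^w)$. If $\pi^w=W^w_\star-W^w$ for every child $w$, then $\mu^v=Q^v-\sum_wW_\star^w$. The three identities follow by induction. Changing $a$ changes $Q^v(a,b)$ by at most $1$, so $\pi^v\le1$.

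Substituting $\theta^v(a,b)=\mu_\star^v-\pi^v(a)-\Delta^v(a,b)+\sum_w\pi^w(b^w)$ in (3) gives (4). For the last claim, sum (3) over $v$. The payments cancel, and $\sum_v\mu_\star^v$ telescopes to $W_\star^o$. ∎

**Lemma B.1.** *Every admissible profile $x$ satisfies $F_{m+1}(x)\le2\sum_{u\in O_p}\sqrt{M_u/m}$.*

*Proof.* For $s\le m$, we have $F_{m+1}(x)\le F_s(x)\le F_s(x^s)$. Let $N_{u,e}$ count the indices $s\le m$ with $x^s[u]=e$. Summing over $s$ and using Cauchy–Schwarz,

$$mF_{m+1}(x)\le\sum_{u\in O_p}\sum_e\sum_{i=1}^{N_{u,e}}i^{-1/2}\le2\sum_{u\in O_p}\sum_e\sqrt{N_{u,e}}\le2\sum_{u\in O_p}\sqrt{M_um}.\qquad∎$$

**Proof of Lemma 4.2.** Let $\mathcal E$ be the event that $\underline\theta^u\le\theta^u\le\overline\theta{}^u$ at all times, for all $u\in V_v$. For fixed $(u,e,N)$, the sub-Gaussian martingale bound gives a failure probability of at most $\delta/(2PN^2)$, under any policies. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ and argue by induction on $k$.

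*Offers are accepted.* An intermediary accepts (8) because her posted prices are at most $1$. A leaf $w$ accepts if the offer is $1$.

If the offer $\tau$ to a leaf for action $b$ is below $1$, then $k\ge1$ and, by induction, $\tau\ge\pi^w(b)+\varepsilon_{k-1}$. By (6), (7) and the monotonicity of $\operatorname{rad}$, all her confidence widths are at most $\beta(t_{k-1})\sqrt{K/R_{k-1}}\le\varepsilon_{k-1}$. Therefore
$$\overline\theta{}^w(b)+\tau\ge\max_a\theta^w(a)+\varepsilon_{k-1}\ge\max_a\overline\theta{}^w(a).$$
This proves (a).

*Plans are executed.* Let $p\in V_v$ be a head. Her broadcast is correct, since it involves only players of $V_p$. In trading round $s\le m$, the sponsors recommend $x^s$ and their children accept. A member of the block who plays her action in $x^s$ also recommends $x^s$, by admissibility. Every $u\in O_p$ lies strictly below a sponsor. Hence she realizes the configuration $x^s[u]$.

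*Optimal profiles are well sampled.* Fix $c\in V_v\setminus\{o\}$ and $(a,b)$ with $\Delta^c(a,b)=0$. Extend $(a,b)$ downward to a profile $x$ on $V_c$ with $\Delta^u(x[u])=0$ for all $u$. Then $\sum_{u\in V_c}\theta^u(x[u])=W^c(a)$. By induction, or by initialization if $k=0$, every $x[u]$ is shortlisted during phase $k$.

Let $N_u$ be the count of $x[u]$ after round $t_k$, and write $d_u=\operatorname{dist}(c,u)$. By (7),

$$\sum_{u\in V_c:\,d_u\le1}(1+N_u)^{-1/2}\le\sqrt2\,\Gamma/\sqrt{R_k}.$$

For each scale $\ell$, let $\mathcal H_\ell$ be the set of players $p\in V_c$ with $d_p<\ell$ whose level is a multiple of $\ell$. They all have the same positive level, so they are heads in one stage.

If $d_u\ge2$, some scale satisfies $2\ell\le d_u<4\ell$, and then $u\in O_p$ for some $p\in\mathcal H_\ell$. Conversely, $u\in O_p$ with $p\in\mathcal H_\ell$ implies $\ell\le d_u<5\ell$. For a given $u$, this happens for at most three scales, and for each of them

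$$\frac1{\sqrt{\min\{\ell R_k,2^k\}}}\le\sqrt{\frac5{(1+d_u)R_k}}+\frac1{\sqrt{2^k}}.$$

Applying Lemma B.1 to all these blocks gives

$$\sum_{u\in V_c}(1+N_u)^{-1/2}\le(\sqrt2+6\sqrt5)\frac\Gamma{\sqrt{R_k}}+\frac{6S}{\sqrt{2^k}}.$$

We have $\sqrt2+6\sqrt5<15$, and the rounding errors add up to at most $n2^{-k}\le S/\sqrt{2^k}$. So (6) yields

$$\sum_{u\in V_c}(\theta^u-\hat\theta^u)(x[u])\le\varepsilon_k. \tag{9}$$

*Conclusion.* Let $\hat Q$ and $\hat W$ be the welfare functions of the game $\hat\theta$. Since $\hat\theta\le\theta$, we have $\hat Q^c\le Q^c$ and $\hat W^c\le W^c$. By (9), whenever $\Delta^c(a,b)=0$,

$$W^c(a)-\varepsilon_k\le\hat Q^c(a,b)\le\hat W^c(a)\le W^c(a).$$

Thus $(a,b)$ belongs to the new shortlist. Also, $W^c-\hat W^c$ takes values in $[0,\varepsilon_k]$, which gives $\|\hat\pi^c-\pi^c\|_\infty\le\varepsilon_k$. Finally, any shortlisted $(a,b')$ satisfies
$$Q^c(a,b')\ge\hat Q^c(a,b')\ge\hat W^c(a)-\varepsilon_k\ge W^c(a)-2\varepsilon_k.\qquad∎$$

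**Proof of Theorem 4.3.** We work on $\mathcal E$ and write $L=\log(ST/\delta)$. Since $S^2\ge\max\{K^{B+1},2n^2,P\}$, we have $B,J=O(L)$ and $\beta(T)=O(\sqrt L)$.

All offers involved are at most $1$, so one round costs any player at most $B+2$. For the first bound we may therefore assume $\Phi(T)<T$. Then $\Phi(T)=(\Gamma T)^{2/3}+S\sqrt T$ and $P\le S^2\le S\sqrt T$. Let $\bar k$ be the phase containing round $T$. The lengths of the earlier phases give $2^{\bar k}\le T$.

*Leaves.* Outside her reports, the regret of a leaf in a round is at most the confidence width of the action she plays. By (6) and Cauchy–Schwarz, these widths sum to at most $2\beta(T)\sqrt{KT}$. Her reports occupy at most
$$\min\{T,K(\bar k+1)^2\}\le(\bar k+1)\sqrt{KT}$$
rounds, each costing at most $2$. This proves the bound for leaves, for every $T$. It also gives the first bound for leaves, since $\sqrt K\le S$.

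*Special rounds.* Fix a non-leaf $u\in V_v$. Call a round *special* if it is not a trading round, if it lies in phase $0$, or if $u$ is a sponsor in it. Since $DK\le P$, the number of special rounds is at most

$$4J+\sum_{k\le\bar k}\big[(3+4J)R_k+(4J+k+2)P\big]=O\big(L(\Gamma T)^{2/3}+L^2P\big).$$

Together they cost $O(L^3\Phi(T))$.

*Other rounds.* Consider a non-special round of phase $k$, and write $\varepsilon=\varepsilon_{k-1}$. By Lemma 4.2, all children accept, and the last term of (4) is at most $3B\varepsilon$.

If $u$ is an intermediary, her configuration is shortlisted, so the first term of (4) is at most $2\varepsilon$. If she accepts her own offer, the bracket equals $(\pi^u(\tilde A^u_t)-\tau^u_t)_+\le\varepsilon$. If she rejects it, then $\hat\pi^u(A_t^u)=0$ and $\tau_t^u<\hat\pi^u(\tilde A_t^u)$, so the bracket is at most $2\varepsilon$.

If $u=o$, the first two terms of (4) sum to $\mu_\star^o-\mu^o(e_t^o)$. By optimism, this is at most $2B\varepsilon$ plus the confidence width of $e^o_t$. These widths sum to at most $2\beta(T)\sqrt{M_oT}$.

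In both cases, the non-special rounds cost at most

$$2\beta(T)S\sqrt T+\sum_{k=1}^{\bar k}4J\,2^k\cdot7B\,\varepsilon_{k-1}=O\Big(BJ\beta(T)\big((\Gamma T)^{2/3}+S\sqrt T\big)\Big).$$

Here we used $\varepsilon_k\le15\beta(T)(\Gamma^{2/3}2^{-k/3}+S2^{-k/2})$ for $k<\bar k$. ∎

### B.2 Lower Bound

We start with a testing problem. A finite set of indices is divided into $g$ groups, each of size at least $q$. Index $u$ holds a secret $\xi_u$ in a finite set $G_u=\{0,1\}\times G'_u$, with $|G_u|\ge G$. The first coordinate of $\xi_u$ is denoted by $s_u$. A query $\gamma\in G_u$ to index $u$ returns $\epsilon\mathbf 1\{\gamma=\xi_u\}$ plus fresh standard Gaussian noise.

Under hypothesis $\sigma\in\{0,1\}$, the secrets are uniform, conditionally on $\bigoplus_us_u=\sigma$ in every group.

**Lemma B.2.** *Suppose that $\rho=\epsilon\sqrt{N/G}\le1$. For any adaptive procedure making at most $N$ queries to each index, the laws of the transcript under the two hypotheses are within total variation distance $g\rho^q$.*

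*Proof.* We may assume that the procedure is deterministic and that $N$ is an integer.

*One index.* Let $\xi_u$ be uniform. For a history $h$ of queries to $u$ and their answers, put $m_u(h)=\mathbb E[(-1)^{s_u}\mid h]$. Let $\psi_u(h)$ be the largest expected final value of $|m_u|$ obtainable by continuing from $h$, with at most $N$ queries in total. Backward induction shows that this maximum is attained, that $\psi_u\ge|m_u|$, and that no permitted query increases $\psi_u$ in expectation.

Under an optimal strategy, $\psi_u(\varnothing)$ is the total variation distance between the transcript laws given $s_u=0$ and given $s_u=1$. Let $\mathbb P_\xi$ be the law given the secret $\xi$, and let $\mathbb Q$ be the law when all answers are pure noise. If $N_\xi$ counts the queries equal to $\xi$, then $\operatorname{KL}(\mathbb Q,\mathbb P_\xi)=\epsilon^2\mathbb E_{\mathbb Q}[N_\xi]/2$. The triangle, Pinsker and Jensen inequalities give

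$$\psi_u(\varnothing)\le\frac2{|G_u|}\sum_{\xi}\operatorname{TV}(\mathbb P_\xi,\mathbb Q)\le2\sqrt{\frac{\epsilon^2N}{4|G_u|}}\le\rho.$$

*All indices.* Pass from one hypothesis to the other by changing the parity of one group at a time. Consider the step that changes group $I$, and take the equal mixture of the two laws involved.

Under this mixture, the secrets in $I$ are independent, uniform, and independent of the other secrets. The likelihood factorizes over indices. So these secrets remain independent given the transcript, and each posterior depends only on the history $h_u$ of its own index.

Since each query changes only one history, $\prod_{u\in I}\psi_u(h_u)$ is a supermartingale. The total variation distance for this step equals

$$\mathbb E\,\Big|\mathbb E\big[(-1)^{\bigoplus_{u\in I}s_u}\mid\text{transcript}\big]\Big|=\mathbb E\prod_{u\in I}|m_u(h_u)|\le\prod_{u\in I}\psi_u(\varnothing)\le\rho^q.$$

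Summing over the $g$ steps proves the lemma. ∎

We now embed this problem in the tree. Put $\lambda=\log_2(S^2)$, so that $B+1\le\lambda$ and $\log_2(2n)\le\lambda$.

**Proposition B.3.** *Let $K\ge3$ and $v\ne o$, and let $\ell$ be a positive integer. Let $U\subseteq V_v$ consist of $m\ge1$ pairwise nonadjacent players. Suppose that each $u\in U$ satisfies $M_u=M$ and $1+\operatorname{dist}(v,u)<2\ell$, and has at most one child whose subtree meets $U$. Set*

$$R=\frac1{400\lambda^2}\min\Big\{T,\ \max\big\{(Tm\sqrt{M/\ell})^{2/3},\ m\sqrt{MT}\big\}\Big\}.$$

*For any policies, even centralized ones, some Gaussian instance satisfies $\mathbb P(\max_c\mathfrak R^c(T)>R)\ge1/3$.*

*Proof.* Let $p$ be the parent of $v$, and let $H$ be the union of the paths from $v$ to the members of $U$.

**Cells.** Put $q=\lceil\log_2(m+1)\rceil\le\min\{m,\lambda\}$. Visit $H$ from the bottom up. Each node merges with the open cells of its children. The resulting cell is closed if it contains at least $q$ members of $U$, and stays open otherwise.

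This partitions $H$ into connected cells. A closed cell contains between $q$ and $Bq$ members of $U$, and at most one cell is open at the end. The number $g$ of closed cells therefore satisfies $g\ge1$ and $m\le gBq+q$. Hence

$$m/(2\lambda^2)\le g\le m<2^q. \tag{10}$$

Call the members of $U$ in closed cells *marked*. Set

$$N=\min\{T,4\ell R\},\qquad\epsilon=\min\Big\{\frac1{4g},\ \frac1{48}\sqrt{\frac MN}\Big\}.$$

**Actions.** Let $K'=\lfloor(K-1)/2\rfloor\ge K/4$. For players of $H$, identify $2K'$ of the actions with pairs (bit, label) in $\{0,1\}\times\{1,\dots,K'\}$. These actions are called *working*. The remaining actions, of which there is at least one, are called *idle*.

Suppose that $c\in H$ and all her children in $H$ work. The *check* of $c$ is the XOR of her bit and the bits of her children in the same cell. We distinguish three kinds of configurations of $c$.

- A configuration is *quiet* if $c$ and all her children in $H$ are idle.
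- It is *valid* if they all work, her bit is $0$ in case she is the top of a cell, and her check is $0$ in case she is unmarked.
- It is *broken* otherwise.

In a valid configuration, the *guess* of a marked player $u$ consists of her check, her label, the label of her child in $H$ if there is one, and the actions of her other children. The guess lies in a product set $G_u=\{0,1\}\times G_u'$ with
$$|G_u|\ge2(K'/K)^2M\ge M/8.$$
Draw the secrets $\xi_u$ as in the testing problem, with one group for each closed cell.

**Rewards.** A player of $H$ has mean reward $0$ on broken configurations and $1/2$ on the others, with two adjustments on valid configurations. A marked player loses $\epsilon$ when her guess differs from her secret, and $v$ gains $1/4$.

Player $p$ has mean reward $1$ if $v$ is idle, and $0$ otherwise. All remaining mean rewards are $0$.

**Benchmarks.** For $c\in H\setminus\{v\}$, idling throughout $H\cap V_c$ is optimal for the subtree $V_c$. Thus $W_\star^c=|H\cap V_c|/2$ and $\mu_\star^c=1/2$. Likewise, $W^v(a)=|H|/2$ for every idle action $a$.

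A profile on $V_v$ with a broken configuration has welfare at most $|H|/2-1/4$. In any other profile, the configurations of $H$ are either all quiet or all valid.

In the all-valid case, the XOR of the checks in a cell equals the bit of its top player, which is $0$. Conversely, every pattern of marked checks with even parity in each cell can be realized: give each player the XOR of the desired checks over her subtree within the cell. The other coordinates of the guesses can be chosen independently, because marked players are nonadjacent. So the smallest possible number of wrong guesses is exactly $\sigma$ per closed cell.

Put $\pi_\sigma=1/4-\sigma g\epsilon\ge0$. We have shown that $W_\star^v=|H|/2+\pi_\sigma$. Lemma 4.1 now gives

$$\mu_\star^v=\tfrac12+\pi_\sigma,\qquad\pi^v(a)=\pi_\sigma\ \text{ for idle }a,\qquad\mu_\star^p=1-\pi_\sigma,\qquad\pi^p\equiv0.$$

**Consequences of Small Regret.** Let $\omega_t^c$ indicate that $c$ works in round $t$, and let $\chi_t^c$ indicate that her configuration is broken. Since $\pi^p\equiv0$, the positive part in (3) for player $p$ is at least $y_t^p$. Therefore

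$$
\begin{aligned}
r_t^p&\ge\omega_t^v-\pi_\sigma+y_t^v,\\
r_t^v&\ge\pi_\sigma-\tfrac14\omega_t^v+\tfrac12\chi_t^v-y_t^v+\textstyle\sum_{w\in C(v)}y_t^w,\\
r_t^c&\ge\tfrac12\chi_t^c-y_t^c+\textstyle\sum_{w\in C(c)}y_t^w\qquad(c\in H\setminus\{v\}).
\end{aligned}\tag{11}
$$

Let $E$ be the event $\{\max_c\mathfrak R^c(T)\le R\}$. It has two consequences.

First, fix a marked player $u$ and sum (11) along the path from $p$ to $u$. Payments along the path cancel, and payments leaving it are nonnegative. If $u$ works while $v$ is idle, some configuration on the path is broken. Hence the regrets on the path sum to at least $\omega_t^u/2$ in every round. The path has at most $2\ell$ players. On $E$, player $u$ therefore works in at most $\min\{T,4\ell R\}=N$ rounds.

Second, let $Y=\sum_{t\le T}(y_t^v+\omega_t^v/4)$. The first two lines of (11) give $\mathfrak R^p(T)\ge Y-T\pi_\sigma$ and $\mathfrak R^v(T)\ge T\pi_\sigma-Y$. So $|Y-T\pi_\sigma|\le R$ on $E$. By (10),

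$$\frac{T(\pi_0-\pi_1)}2=\frac{Tg\epsilon}2\ge\min\Big\{\frac T8,\ \frac{Tm\sqrt{M/N}}{192\lambda^2}\Big\}>R.$$

For the last inequality, use $N\le4\ell R$ when the first entry attains the maximum in the definition of $R$, and use $N\le T$ otherwise. On $E$, the closer of $T\pi_0$ and $T\pi_1$ to $Y$ thus identifies $\sigma$.

**Reduction.** A tester can simulate the game. Only the reward of a marked player in a valid configuration depends on a secret, and it equals a known constant plus the answer to one query.

The tester stops with an arbitrary output before any query that would exceed a budget $N$. If the simulation finishes, the tester outputs the value of $\sigma$ indicated by $Y$. This output is correct whenever $E$ occurs.

Lemma B.2 applies with $\rho\le\sqrt8/48<1/16$, so the two transcript laws are within distance $2^q16^{-q}\le1/8$. For uniform $\sigma$, the tester is therefore correct with probability at most $9/16$. Hence some choice of the secrets gives $\mathbb P(E)\le9/16<2/3$. ∎

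**Proof of Theorem 4.4.** Fix $v\ne o$. Classify the players $u\in V_v$ by their number of children, the parity of their level, and the power of two $\ell$ such that $\ell\le1+\operatorname{dist}(v,u)<2\ell$. There are at most $2\lambda^2$ classes.

In a class $U_0$, delete every player having two or more children whose subtrees meet $U_0$. The deleted players are branching nodes of the union of the paths from $v$ to $U_0$. That tree has more leaves than branching nodes, and its leaves are members of $U_0$ that are not deleted. So the remaining set $U$ contains at least half of $U_0$, and it satisfies the assumptions of Proposition B.3.

*The term $(\Gamma T)^{2/3}$.* Choose $v$ attaining $\Gamma$, and the class contributing most to $\Gamma$. Then $m\sqrt{M/\ell}\ge\Gamma/(4\lambda^2)$. Proposition B.3 gives a lower bound $\Omega(\lambda^{-4}\min\{T,(\Gamma T)^{2/3}\})$.

*The term $S\sqrt T$.* Suppose first that some child $v$ of the root has $\sum_{u\in V_v}\sqrt{M_u}\ge S/\lambda$. The class contributing most to this sum gives $m\sqrt M\ge S/(4\lambda^3)$. Proposition B.3 then gives $\Omega(\lambda^{-5}\min\{T,S\sqrt T\})$.

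Otherwise $\sqrt{M_o}\ge S/\lambda$, and we use the standard bandit argument. When all means are zero, some configuration $e$ of the root is realized at most $T/M_o$ times in expectation. It is realized more than $T/2$ times with probability at most $2/M_o\le2/9$.

Raise $\theta^o(e)$ to $\epsilon=\min\{1,\sqrt{M_o/T}/4\}$. The Kullback–Leibler divergence from the first transcript law to the second is at most $1/32$, so probabilities change by at most $1/8$. In the new instance, $r_t^o\ge\epsilon\mathbf 1\{e_t^o\ne e\}$. With probability at least $1-2/9-1/8>1/3$, we thus have
$$\mathfrak R^o(T)\ge\epsilon T/2=\Omega\big(\lambda^{-1}\min\{T,S\sqrt T\}\big).$$

Finally, one of $\min\{T,(\Gamma T)^{2/3}\}$ and $\min\{T,S\sqrt T\}$ is at least $\Phi(T)/2$. ∎

### B.3 Consequences

**Proof of Corollary 4.5.** For the upper bound, apply Theorem 4.3 with $v=o$ and $\delta=1/T$. The failure event adds at most $B+2$ to the expectation. For the lower bound, apply Theorem 4.4 and note that $\max_v\mathfrak R^v(T)\ge0$ by Lemma 4.1.

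For a star, $\Gamma=\sqrt K$ and $S\asymp K^{(B+1)/2}$. For a chain, $\Gamma\asymp K\sqrt D$ and $S\asymp DK$.

In a complete $B$-ary tree, the subtree of a child of the root has at least $B^{D-3}$ non-leaf players. Hence
$$B^{D-3}\sqrt{K^{B+1}/D}\le\Gamma\le S\le B^D\sqrt{K^{B+1}}.$$
Here $B,D=O(\log S)$. The rate follows from
$$\min\{T,(\Gamma T)^{2/3}\}\le\Phi(T)\le2\min\{T,(ST)^{2/3}\}.\qquad∎$$

**Proof of Proposition 5.1.** Let $R=\lceil(D^2K^{B+1}T^2)^{1/3}\rceil$. For $R$ rounds, all players of even level, including leaves, cycle through their configurations while the others follow recommendations. The parities are then exchanged for $R$ more rounds. Next, the players report prices as in Step 3, with $k=\lceil\log_2T\rceil$. All offers so far are zero, so each of these rounds costs at most $1$.

Suppose that the horizon has not yet been reached. With probability at least $1-\delta$, inequality (6) gives
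$$0\le\theta^u-\hat\theta^u\le\eta:=\beta(T)\sqrt{K^{B+1}/R}+1/T\qquad\text{for all }u.$$
Write $n_v=|V_v|$. Then $0\le Q^v-\hat Q^v\le n_v\eta$, so $\|\hat\pi^v-\pi^v\|_\infty\le n_v\eta$.

Define the fees
$$f_v=3\eta\sum_{u\in V_v}(D-n_u).$$
Every player belongs to at most $D$ subtrees, so $\sum_{u\in V_v}n_u\le Dn_v$ and $f_v\ge0$. Also, $f_v-\sum_{w\in C(v)}f_w=3\eta(D-n_v)$.

In the remaining rounds, the root plays an action of estimated price zero, and all other players accept their recommendations. A player $v$ who plays $a$ recommends some $b$ with $\hat\Delta^v(a,b)=0$, and offers $\hat\pi^w(b^w)-f_w$ to each child $w$.

Identity (4) remains valid for signed offers. Its three terms are at most $n_v\eta$, $\ n_v\eta+f_v$ and $\sum_w(n_w\eta-f_w)$, respectively. Therefore

$$r_t^v\le3n_v\eta+f_v-\sum_{w\in C(v)}f_w=3D\eta.$$

The total regret is at most $2R+DK(k+1)+3D\eta T$, which gives the stated bound. ∎
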